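# AN EXPONENTIAL LOWER BOUND FOR SLP WITH UNIFORM MOVE LIMITS IN TOPOLOGY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential linear programming (SLP) is a standard tool in topology optimization, and Gomes and Senne [6] proposed a trust region version of it. This paper studies how fast such a method can be on convex compliance minimization problems, when all elements share one move limit and each step is an optimal vertex of the linear subproblem. We show that the algorithm of [6] needs $\Theta(\rho_{min}^{-2}\varepsilon^{-1})$ iterations in the worst case to reach relative error $\varepsilon$, where $\rho_{min}$ is the lower bound on the densities. We then show that no choice of move limits, even one made with full knowledge of the problem, reduces either factor to a power of a logarithm. Our main example is a bar with $n$ elements, unequal volumes and exponentially small $\rho_{min}$. On it, every sequence of move limits needs $2^{\Omega(n)}$ iterations to come within a prescribed factor of the optimal compliance, while the optimality criteria method comes within 10% in $O(n)$ iterations. With equal volumes, the bound becomes $n^{\Omega(1/\log\log n)}$. For fixed $\rho_{min}$, three springs are enough to force $\Omega(\varepsilon^{-1/2})$ iterations.

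**Mathematical subject classification:** Primary: 65K05; Secondary: 90C55, 90C60.

**Key words:** Topology optimization – Sequential linear programming – Move limits – Lower bounds.

## 1. Introduction

In topology optimization, a limited amount of material is distributed among the elements of a domain so that the resulting structure is as stiff as possible. Each trial design costs one finite element analysis, so the number of iterations largely determines the cost of a method.

An SLP method linearizes the problem and restricts the change of every density by a *move limit*, or trust region radius. Many rules for choosing move limits have been compared experimentally (e.g. Lamberti and Pappalettere [11]). Gomes and Senne [6] gave a rule together with a global convergence analysis. In their tests, it was faster than Svanberg's method of conservative convex separable approximations [14].

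The analysis in [6] gives no rate. It is natural to ask what the rate is on the problem for which the algorithm was designed, and how much a better rule could improve it.

In this paper, we study both questions for the convex compliance problem, which is the first stage of the continuation scheme used in [6]. We assume that the move limit is the same for all elements, and that each step is an optimal vertex of the subproblem, as returned by the simplex method. We prove three results.

- The worst-case number of iterations of the algorithm of [6] is $\Theta(\rho_{min}^{-2}\varepsilon^{-1})$ (Theorem 3.5).
- If $\rho_{min}$ may be exponentially small, there are bars with $2m$ elements on which *every* sequence of move limits needs $(3/2)^m-3/2$ iterations to come within a prescribed factor of the optimum. A weaker bound, larger than any power of the logarithm of the number of elements, holds with equal volumes (Theorem 4.5).
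- For each fixed $\rho_{min}\le 1/2$, there are structures with three elements on which every sequence of move limits needs $\Omega(\varepsilon^{-1/2})$ iterations (Theorem 5.3).

In the last two results, the move limits may be arbitrarily large and the compliance may increase along the way. On both families, the optimality criteria method is fast.

The problem is stated in Section 2. In Section 3, we review related work and determine the complexity of the algorithm of [6]. Sections 4 and 5 contain the lower bounds for arbitrary move limits. Section 6 lists the questions that remain open.

## 2. Problem formulation

We consider the problem

$$
\begin{array}{ll}
\min & C(\rho)=f^TK(\rho)^{-1}f\\
\text{s.t.} & \sum_{i=1}^n v_i\rho_i=V\\
& \rho_{min}\le\rho_i\le 1,\qquad i=1,\dots,n,
\end{array}\tag{1}
$$

where $f\neq0$ is the load, $v_i>0$ is the volume of element $i$, $0<\rho_{min}\le1/2$, and

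$$K(\rho)=K_0+\sum_{i=1}^n\rho_iK_i .$$

The matrices $K_0,\dots,K_n$ are symmetric and positive semidefinite, and their sum is positive definite. The matrix $K_0$ represents passive parts of the structure.

We denote a solution by $\rho^*$, the optimal value by $C^*$, and the *relative error* by $e(\rho)=C(\rho)/C^*-1$. The *uniform design* is the feasible point whose components are all equal. With $u=K(\rho)^{-1}f$, the *efficiency* of element $i$ is

$$\gamma_i=-\frac1{v_i}\frac{\partial C}{\partial\rho_i}=\frac{u^TK_iu}{v_i}\ge0 .$$

Problem (1) differs from problem (2) of [6], with penalty exponent $p=1$, in two inessential ways. First, the volume constraint is an equality. In our examples, the linear subproblems have the same solutions with the inequality, since unused volume can always be given to an element with $\gamma_i>0$.

Second, [6] has no $K_0$. This matrix can be removed by replacing each $K_i$ with $K_i+(v_i/V)K_0$. Doing so preserves $C$ on the feasible set and changes $\nabla C$ by a multiple of $v$, so it has no effect on SLP.

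**2.1. Bars.** Two of our examples are chains of $n$ links, fixed at one end. Link $i$ consists of a spring of stiffness $\rho_i$ in parallel with a passive spring of stiffness $\alpha_i\ge0$. If the load on the $i$-th node is $q_i-q_{i+1}$, with $q_{n+1}=0$, then link $i$ carries the force $q_i$, and

$$C(\rho)=\sum_{i=1}^n\frac{q_i^2}{\alpha_i+\rho_i}.\tag{2}$$

We call such a structure a *bar*.

**2.2. The optimality criteria method.** The reciprocal approximation of $C$ at $\rho$ is

$$R_\rho(\rho')=u^TK_0u+\sum_{i=1}^n v_i\gamma_i\frac{\rho_i^2}{\rho_i'} .$$

It is well known that this approximation is conservative (see Svanberg [13]). We need this fact in the following form.

**Lemma 2.1.** *If $\rho$ and $\rho'=\rho+s$ are feasible, then*

$$C(\rho')\le R_\rho(\rho')\le C(\rho)+\nabla C(\rho)^Ts+C(\rho)\,\|s\|_\infty^2/\rho_{min}^2 .$$

*Proof.* We have $C(\rho')=\max_w\{2f^Tw-w^TK(\rho')w\}$. Since $f=K(\rho)u$, the expression in braces equals

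$$(2u^TK_0w-w^TK_0w)+\sum_i(2\rho_iu^TK_iw-\rho_i'w^TK_iw).$$

Maximizing each term separately gives the first inequality. The second follows from $\rho_i^2/\rho_i'=\rho_i-s_i+s_i^2/\rho_i'$, together with $\rho_i\rho_i'\ge\rho_{min}^2$ and $\sum_i v_i\gamma_i\rho_i\le C(\rho)$. □

The *optimality criteria* (OC) method, with damping exponent $1/2$ and no move limits (see [2]), sets

$$\rho_i'=\min\{1,\max\{\rho_{min},\ \mu\rho_i\sqrt{\gamma_i}\}\},\tag{3}$$

where $\mu>0$ is chosen so that the volume constraint holds. This point minimizes $R_\rho$ over the feasible set, with multiplier $\mu^{-2}$. Thus, OC is the simplest method based on conservative convex separable approximations, and we use it for comparison.

## 3. Sequential linear programming

The power of step size rules has recently been studied in detail for gradient methods. The silver step sizes of Altschuler and Parrilo [1] accelerate gradient descent, and also its projected version [3]. Ma and Chen [12] and Jeong and Hong [8] proved limits to this acceleration. Their bounds concern schedules fixed in advance, and the hard function may depend on the schedule.

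Two other results are closer to ours. Guzmán and Nemirovski [7] showed that, on a cube of large dimension, no black-box method for convex functions that are smooth in the $\ell_\infty$ norm improves on the rate $1/k$ by more than a logarithmic factor. Their functions are not compliances, and their bound does not apply to rules that know the problem. Karimireddy et al. [9] gave a nonsmooth convex function on which sign descent, which is SLP without constraints, fails for all step sizes. We are not aware of an earlier lower bound for compliance minimization that holds for every sequence of move limits.

**3.1. Description of the method.** Given a feasible $\rho$ and a radius $\delta>0$, SLP solves

$$
\begin{array}{ll}
\min & \nabla C(\rho)^Ts\\
\text{s.t.} & v^Ts=0\\
& \max\{-\delta,\rho_{min}-\rho_i\}\le s_i\le\min\{\delta,1-\rho_i\},\qquad i=1,\dots,n.
\end{array}\tag{4}
$$

We call the two bounds on $s_i$ its lower and upper *limits*.

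An *SLP sequence* is any sequence $\rho^{(k+1)}=\rho^{(k)}+s^{(k)}$ in which $\rho^{(0)}$ is feasible and $s^{(k)}$ is an optimal vertex of (4) at $\rho^{(k)}$, for some $\delta_k>0$. Nothing else is required of the radii.

**Lemma 3.1.** *If $s$ solves (4), there is $\lambda$ such that $s_i$ is at its upper limit whenever $\gamma_i>\lambda$, and at its lower limit whenever $\gamma_i<\lambda$. If $s$ is a vertex, at most one component lies strictly between its limits.*

*Proof.* The first statement is the optimality condition of (4), with $\lambda$ the multiplier of $v^Ts=0$. If two components were strictly between their limits, volume could be exchanged between them in both directions, and $s$ would not be a vertex. □

From a feasible starting point, the algorithm of [6] never needs a restoration step, and the parameter $\theta$ of its merit function stays equal to 1. Writing

$$P_{red}=-\nabla C(\rho)^Ts,\qquad A_{red}=C(\rho)-C(\rho+s),$$

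it takes the following form.

**Algorithm 1** (Gomes and Senne [6], applied to (1)). Start with a feasible $\rho$ and $\delta\ge\delta_{min}>0$, and repeat:

1. Solve (4). If $P_{red}=0$, stop.
2. If $A_{red}<0.1P_{red}$, reject the step and set $\delta\leftarrow\max\{0.25\|s\|_\infty,0.1\delta\}$.
3. Otherwise, set $\rho\leftarrow\rho+s$. Set $\delta\leftarrow\min\{2.5\delta,1-\rho_{min}\}$ if $A_{red}\ge0.5P_{red}$, and $\delta\leftarrow\delta_{min}$ if not.

As in [6], only accepted steps count as iterations.

**3.2. The error of the algorithm decays as $1/k$.** The argument in this subsection follows the usual analysis of the Frank–Wolfe method [4]. Let $e_k=e(\rho^{(k)})$ and $c=\min\{\delta_{min},0.09\}$.

**Lemma 3.2.** *Let $d=\min\{\delta,1\}$. Then $P_{red}\ge d\,e(\rho)C(\rho)$. If the step is rejected, then $d>0.9\rho_{min}^2e(\rho)$.*

*Proof.* The function $1/C(\rho)=\min\{w^TK(\rho)w\mid f^Tw=1\}$ is concave. Hence

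$$\frac1{C^*}\le\frac1{C(\rho)}-\frac{\nabla C(\rho)^T(\rho^*-\rho)}{C(\rho)^2},$$

that is, $-\nabla C(\rho)^T(\rho^*-\rho)\ge e(\rho)C(\rho)$. The first claim follows because $d(\rho^*-\rho)$ is feasible for (4).

If the step is rejected, Lemma 2.1 and $\|s\|_\infty\le d$ give

$$0.9\,d\,e(\rho)C(\rho)\le0.9P_{red}<P_{red}-A_{red}\le C(\rho)d^2/\rho_{min}^2.\qquad\square$$

**Lemma 3.3.** *The iterates of Algorithm 1 satisfy $e_k\le10/(c\rho_{min}^2k)$ for $k\ge1$.*

*Proof.* Since $K(\rho)\succeq\rho_{min}K(\rho^*)$, we have $e_k\le1/\rho_{min}$. Therefore $c\rho_{min}^2e_k\le c\le\min\{\delta_{min},1-\rho_{min}\}$.

We claim that every radius tried at iteration $k$ is at least $c\rho_{min}^2e_k$. For the first radius, this follows by induction from Step 3, because $e_k$ is nonincreasing. For a radius obtained after a rejection, it follows from Lemma 3.2 and Step 2. Each rejection divides $\delta$ by at least 4, so a step is eventually accepted when $e_k>0$.

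For that step, Lemma 3.2 gives

$$e_k-e_{k+1}=A_{red}/C^*\ge0.1c\rho_{min}^2e_k^2 .$$

Thus $1/e_{k+1}\ge1/e_k+0.1c\rho_{min}^2$ whenever $e_{k+1}>0$, and the result follows. □

**3.3. The bound is attained.** The next lemma uses only the acceptance test, so it also applies to any other way of updating the radius.

**Lemma 3.4.** *Let $\rho_{min}\le1/8$ and $0<\varepsilon\le1/40$. There is a bar with three elements with the following property. If an SLP sequence starts at the uniform design and all its steps satisfy $A_{red}\ge0.1P_{red}$, then $e_k\le\varepsilon$ implies $k\ge10^{-5}\rho_{min}^{-2}\varepsilon^{-1}$.*

*Proof.* Let $t=2\rho_{min}\le1/4$ and $w=20\varepsilon\le1/2$. Take

$$C(\rho)=\frac t{\rho_1}+\frac t{\rho_2}+\frac w{1+\rho_3},\qquad v=\Big(1,\,1,\,\frac{wt}{100}\Big),$$

and choose $V$ so that the uniform design is $(t,t,t)$.

At a feasible point, $(\rho_1+\rho_2)/(2t)$ differs from 1 by at most $w/200$. So $t/\rho_1+t/\rho_2$ is at least $2-w/100$, and it is at most $2+w/50$ when $\rho_1=\rho_2$. Using the point with $\rho_1=\rho_2$ and $\rho_3=1$ for the upper bound, we get

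$$2\le C^*\le2+0.52w .$$

If $\rho_3\le1/2$, then $C(\rho)\ge2+0.65w$, and $e(\rho)>w/20=\varepsilon$. Consequently, $e_k\le\varepsilon$ implies

$$\sum_{j<k}\delta_j\ge\tfrac12-t\ge\tfrac14.\tag{5}$$

Feasibility gives $\rho_1,\rho_2<2t<1$. Moreover, all iterates satisfy $C\le2+w\le2.5$, which excludes $\rho_1=t/2$ and $\rho_2=t/2$. Thus these two densities never reach their bounds. By Lemma 3.1, at step $j$ we have $|s_i|=\delta_j$ for some $i\in\{1,2\}$. Since every term of $C$ is convex,

$$9A_{red}\ge P_{red}-A_{red}\ge\frac{t\,s_i^2}{\rho_i^2(\rho_i+s_i)}\ge\frac{\delta_j^2}{8t^2}.$$

The total reduction of $C$ is at most $w$, so $\sum_j\delta_j^2\le72t^2w$. From (5) and the Cauchy–Schwarz inequality,

$$k\ge\frac1{16\cdot72\,t^2w}=\frac1{92160\,\rho_{min}^2\varepsilon}.\qquad\square$$

**Theorem 3.5.** *Fix $\delta_{min}$, and suppose that Algorithm 1 uses vertex solutions of (4). For $\rho_{min}\le1/8$ and $0<\varepsilon\le1/40$, its worst-case number of iterations to reach relative error $\varepsilon$ on problem (1), from a feasible point, is $\Theta(\rho_{min}^{-2}\varepsilon^{-1})$. The upper bound does not depend on the number of elements.*

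*Proof.* Combine Lemmas 3.3 and 3.4. □

## 4. No choice of radii gives a bound polynomial in the number of elements

In Lemma 3.4, the acceptance test keeps the radius small. One might hope to do much better by dropping the test and alternating long steps, for the large densities, with short steps, for the small ones. We now show that this fails when there are many scales.

Our bar is divided into levels, whose optimal densities grow geometrically. A step long enough to fill one level empties a fixed share of every lower level. On the other hand, such a step gives no material to that level unless the lower levels are full, because their empty elements are more efficient and absorb all the available volume. The levels therefore behave like the digits of a counter.

Counters are a familiar device in lower bounds for the simplex method (Klee and Minty [10]; Friedmann [5]). Here, however, each linear program is solved by sorting, and it is the number of linear programs that is exponential.

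**4.1. Description of the bar.** Fix integers $m\ge2$, $M\ge1$ and $N_1,\dots,N_m\ge2$. Level $j$ has $N_j$ elements, and $\langle\cdot\rangle_j$ denotes the average over these elements. Define

$$a=\frac1{36Mm^3},\qquad b=\frac{96}a,\qquad B_j=b^{\,m+1-j},\qquad W=\sum_{j=1}^mB_j,$$

$$\rho_{min}=a/B_1,\qquad V=1+W\rho_{min}.$$

For each element $i$ of level $j$, choose any $a_i\in[(2j-1)a,\ 2ja]$, and set

$$v_i=\frac{B_j}{N_j},\qquad q_i^2=\frac1{N_jB_j},\qquad\alpha_i=\frac{a_i}{B_j}-\rho_{min}\ge0 .$$

We work with the scaled variables

$$x_i=B_j(\rho_i-\rho_{min})\ge0,\qquad y_i=a_i+x_i .$$

By (2), the compliance, the volume constraint and the efficiencies are

$$C=\sum_{j=1}^m\langle1/y\rangle_j,\qquad\sum_{j=1}^m\langle x\rangle_j=1,\qquad\gamma_i=y_i^{-2}.\tag{6}$$

The point with all $x_i=1/m$ is feasible. Also, $\sum_j\langle y\rangle_j\le1+2m^2a$ at every feasible point. Thus, by the Cauchy–Schwarz inequality,

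$$\frac{m^2}{1+2m^2a}\le C^*\le m^2.\tag{7}$$

We measure how full level $j$ is by

$$\phi_j=\big\langle\min\{x/a,1\}\big\rangle_j,\qquad\beta_j=\min\big\{1,\max\{0,\ 4(\phi_j-\tfrac23)\}\big\}.$$

The *digit* $\beta_j$ is 0 when $\phi_j\le2/3$ and 1 when $\phi_j\ge11/12$. It is a nondecreasing function of each $x_i$.

**4.2. The counter advances slowly.** Consider one step of an SLP sequence, with radius $\delta$, and mark the new values with a prime. The *rank* of the step is the number $r\in\{0,\dots,m\}$ of levels with $B_j\delta\ge12$. These are the levels $1,\dots,r$.

**Lemma 4.1.** *Let $l\le r$. At most $1/12$ of the elements of level $l$ have $s_i$ at its upper limit, and $\beta_l'=0$.*

*Proof.* An element at its upper limit ends with $x_i'\ge B_l\min\{\delta,1-\rho_{min}\}\ge12$. Since $\langle x'\rangle_l\le1$, this happens to at most $1/12$ of the level.

Likewise, at most $1/12$ of the level has $x_i\ge12$ before the step. By Lemma 3.1, at most one element, hence at most half of the level, lies strictly between its limits.

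Every remaining element is at its lower limit and has $\rho_i-\rho_{min}<12/B_l\le\delta$, so it ends with $x_i'=0$. Therefore $\phi_l'\le\frac1{12}+\frac1{12}+\frac12=\frac23$. □

**Lemma 4.2.** *If some element of a level $j>r$ gains material, then $\beta_1=\dots=\beta_r=1$ before the step.*

*Proof.* Let $h$ be that element. As $s_h>0$, it is not at its lower limit, so $\gamma_h\ge\lambda$. If $i$ belongs to a level $l\le r$ and $x_i<a$, then

$$y_i<(2l+1)a\le(2j-1)a\le y_h .$$

Hence $\gamma_i>\lambda$, and $s_i$ is at its upper limit. By Lemma 4.1, at most $1/12$ of level $l$ has $x_i<a$. Thus $\phi_l\ge11/12$. □

We now define the counter

$$\Phi=\sum_{j=1}^m(3/2)^{j-1}\beta_j .$$

The base is smaller than 2 to allow for the small gains that a step can make at levels well above its rank.

**Lemma 4.3.** *Every step satisfies $\Phi'\le\Phi+2$.*

*Proof.* If no element of a level $j>r$ gains material, Lemma 4.1 shows that no digit increases.

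Otherwise, Lemmas 4.1 and 4.2 show that the first $r$ digits drop from 1 to 0. This lowers $\Phi$ by $2\big((3/2)^r-1\big)$. Digit $r+1$ raises $\Phi$ by at most $(3/2)^r$.

For $j=r+1+d$ with $d\ge1$, each $x_i$ of level $j$ changes by at most $B_j\delta<12b^{-d}$. So $\beta_j$ changes by at most $48b^{-d}/a$. Together, these digits raise $\Phi$ by at most

$$\Big(\frac32\Big)^r\,\frac{48}a\sum_{d\ge1}\Big(\frac3{2b}\Big)^d\le\Big(\frac32\Big)^r\,\frac{48}a\cdot\frac2b=\Big(\frac32\Big)^r .$$

Adding the three contributions gives $\Phi'-\Phi\le2$. □

**4.3. SLP is exponentially slower than the optimality criteria method.** We first check that the bar is easy for (3).

**Lemma 4.4.** *From the uniform design, $3m+1$ iterations of OC give $C\le1.1\,C^*$.*

*Proof.* For $i$ in level $j$, let $z_i=B_j\rho_i$. Since $B_j\rho_{min}\le a\le a_i\le2ma$, we have $z_i\le y_i\le z_i+2ma$. By (3) and (6), $z_i'$ is the projection of $\mu z_i/y_i$ onto $[B_j\rho_{min},B_j]$.

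If $\mu<1/m$, then all $z_i'<1/m$, which contradicts $\sum_j\langle z'\rangle_j=V>1$. Hence $z_i'\ge z_i/(my_i)$, and

$$\frac1{z_i'}\le m+\frac\sigma{z_i},\qquad\text{where }\ \sigma=2m^2a=\frac1{18Mm}\le\frac1{36}.$$

At the uniform design, $z_i\ge B_m/W\ge b^{-m}$. Moreover, $b=3456Mm^3\le\sigma^{-3}$. After $3m+1$ iterations we therefore have $1/z_i\le m/(1-\sigma)+\sigma$. Using $y_i\ge z_i$, (6) and (7),

$$\frac C{C^*}\le(1+\sigma)\Big(\frac1{1-\sigma}+\frac\sigma2\Big)<1.1.\qquad\square$$

**Theorem 4.5.** *On the bar of Section 4.1, every SLP sequence that starts at the uniform design satisfies*

$$C(\rho^{(k)})>M\,C^*\qquad\text{for all }\ k<(3/2)^m-3/2,$$

*while OC reaches $C\le1.1\,C^*$ in $3m+1$ iterations. In particular, for each fixed $M$, the number of SLP iterations needed to reach $C\le MC^*$, whatever the radii, is at least*

(a) *$(3/2)^{n/2}-3/2$, on a bar with $n=2m$ elements and $\ln(1/\rho_{min})=O(n\ln n)$;*

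(b) *$n^{1/(8\ln\ln n)}$, on a bar with $n$ elements of equal volume, for infinitely many $n$.*

*In both cases, for large $m$, it is also at least $Q^{1/(8\ln\ln Q)}$, where $Q=1/\rho_{min}$.*

*Proof.* At the uniform design, $x_i=B_j/W$. For $j\ge2$, this is at most $1/b=a/96$, so $\beta_j=0$. Thus the initial value of $\Phi$ is at most 1.

Suppose that $\beta_j<1$ for some $j$. Then more than $1/12$ of level $j$ has $x_i<a$, and for these elements

$$y_i<(2m+1)a\le3ma=\frac1{12Mm^2}.$$

By (6) and (7), $C>Mm^2\ge MC^*$.

Therefore $C(\rho^{(k)})\le MC^*$ requires all digits to be 1, that is, $\Phi=2\big((3/2)^m-1\big)$. Lemma 4.3 gives $\Phi\le1+2k$, which proves the lower bound. The statement on OC is Lemma 4.4.

For (a), take $N_j=2$. For (b), take $N_j=B_j$, so that all $v_i=1$ and $n=W$. Both $\ln W$ and $\ln Q$ equal $(3+o(1))\,m\ln m$. Hence $m=(\frac13+o(1))\ln W/\ln\ln W$, and the same holds with $Q$ in place of $W$. It remains to note that $\frac13\ln\frac32>\frac18$. □

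Two of the hypotheses can be varied.

*The linear programming solver.* Choose the $a_i$ so that their pairwise differences are irrational, and suppose that the radii are rational. By induction, all iterates are rational. Indeed, at a rational point the $\gamma_i$ are distinct, so Lemma 3.1 and the volume constraint determine a unique solution of (4), which is again rational. For such radii, Theorem 4.5 holds for every exact solver, including interior point methods.

*The penalty exponent.* If the lower bounds may depend on the element, the SLP bound extends to every SIMP exponent $p\ge1$. Remove the passive springs, and give element $i$ of level $j$ the stiffness $\rho_i^p$, the lower bound $a_i/B_j$ and the force $q_i=(N_jB_j^p)^{-1/2}$. Put $x_i=B_j\rho_i-a_i$, and keep the constraint in (6) and the same starting values of $x$. Then $C=\sum_j\langle y^{-p}\rangle_j$ and $\gamma_i=py_i^{-p-1}$, so Lemmas 4.1–4.3 are unchanged. If some digit is less than 1, then $C>(12Mm^2)^p/12\ge Mm^{p+1}\ge MC^*$.

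## 5. No choice of radii gives a bound logarithmic in the accuracy

By Lemma 3.3, an example like that of Section 4 requires a small $\rho_{min}$. We now fix any $\rho_{min}\le1/2$ and consider the dependence on $\varepsilon$.

**5.1. Description of the structure.** Two nodes carry unit loads and are attached to the ground by springs of stiffness $\rho_1$ and $\rho_2$. A third spring, of stiffness $\rho_3$ and small volume, joins the nodes. For $0<\varepsilon\le1/200$ and $w=16\varepsilon\le0.08$, we take

$$K(\rho)=\begin{bmatrix}\rho_1+\rho_3&-\rho_3\\-\rho_3&\rho_2+\rho_3\end{bmatrix},\qquad f=\begin{bmatrix}1\\1\end{bmatrix},\qquad v=(1,1,2w).$$

We choose $V$ so that the uniform design has density $\bar\rho=(1+\rho_{min})/2$. Let $H=(1-\rho_{min})/2\ge1/4$, and write

$$t=\frac{\rho_1+\rho_2}2,\qquad y=\frac{\rho_1-\rho_2}2,\qquad z=\rho_3,\qquad D=\rho_1\rho_2+2tz .$$

The volume constraint reads $t=\bar\rho-w(z-\bar\rho)$, so $|t-\bar\rho|\le w/2$. The displacements are $u_1=(\rho_2+2z)/D$ and $u_2=(\rho_1+2z)/D$. Hence

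$$C=\frac2S,\quad S=t-\frac{y^2}{t+2z},\qquad\gamma_1,\gamma_2\le\frac9{D^2},\qquad\gamma_3=\frac{2y^2}{wD^2}.\tag{8}$$

The solution has $y=0$ and $z=\rho_{min}$. Since $0<S\le1$,

$$e(\rho)=\frac{S^*-S}S\ge w(z-\rho_{min})+\frac{y^2}3\ge w\big(z+|y|-\rho_{min}\big)-\frac{3w^2}4.\tag{9}$$

**5.2. The third spring is hard to remove.** A long step that thins the third spring also unbalances the other two. The third spring then becomes the most efficient one, and it grows back while the balance is restored. As in the example of [9], the proof follows a quantity that the steps can hardly improve. Here, this quantity is $\Psi=z+|y|$.

**Lemma 5.1.** *Every step of an SLP sequence satisfies $\Psi'\ge\min\{\Psi,\bar\rho\}-20\sqrt\varepsilon$.*

*Proof.* Suppose first that $|y|>9\sqrt\varepsilon$. By (8), $\gamma_3>\max\{\gamma_1,\gamma_2\}$. If $s_3$ were below its upper limit, Lemma 3.1 would put $s_1$ and $s_2$ at their lower limits. Since $\max\{\rho_1,\rho_2\}\ge t\ge\rho_{min}+0.21$, we would have

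$$s_1+s_2+2ws_3\le(-0.21+0.16)\min\{\delta,1\}<0,$$

a contradiction. So $z'=1$ or $z'=z+\delta$. As $|y'-y|\le\delta$, we obtain $\Psi'\ge\min\{\Psi,1\}$.

Now suppose that $|y|\le9\sqrt\varepsilon$. By Lemma 3.1, $s_i$ is at a limit for some $i\in\{1,2\}$. If $\rho_i'\in\{\rho_{min},1\}$, then $|y'|=|\rho_i'-t'|\ge H-w/2$, and $\Psi'\ge\bar\rho-w/2$. Otherwise $|s_i|=\delta$, and $|y'-y|\ge\delta-|t'-t|\ge\delta-w$. Since $z'\ge z-\delta$,

$$\Psi'\ge z-w-|y|\ge\Psi-w-18\sqrt\varepsilon .$$

The result follows from $w\le2\sqrt\varepsilon$. □

**Lemma 5.2.** *From any feasible point, the OC iterates satisfy*

$$e_{k+1}\le\frac3{2\rho_{min}}\Big(\frac2{2+\rho_{min}}\Big)^{2k}.$$

*Proof.* With $\tau=2zy/D\in(-1,1)$, the forces in the three springs have magnitudes $1+\tau$, $1-\tau$ and $|\tau|$. By (3), $\rho_1'$ and $\rho_2'$ are the projections of $\mu(1+\tau)$ and $\mu(1-\tau)$ onto $[\rho_{min},1]$. Projection does not increase the ratio of the larger number to the smaller, so $|y'|/t'\le|\tau|$. Since $\rho_1'\rho_2'/t'\ge\rho_{min}$,

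$$|\tau'|=\frac{|y'|}{t'}\cdot\frac{2z'}{2z'+\rho_1'\rho_2'/t'}\le\frac2{2+\rho_{min}}|\tau| .$$

Finally, $\rho'$ minimizes $R_\rho$, so Lemma 2.1 gives

$$C(\rho')\le R_\rho(\rho^*)=\frac{2(1+\tau^2)}{t^*}+\frac{\tau^2}{\rho_{min}}\le C^*+\frac{3\tau^2}{\rho_{min}}.$$

Dividing by $C^*\ge2$ completes the proof. □

**Theorem 5.3.** *Let $\rho_{min}\le1/2$ and $0<\varepsilon\le1/200$. On the structure of Section 5.1, every SLP sequence that starts with $\rho_3\ge\bar\rho$, and in particular at the uniform design, needs more than $1/(160\sqrt\varepsilon)$ iterations to reach relative error $\varepsilon$. For fixed $\rho_{min}$, OC needs $O(\log(1/\varepsilon))$ iterations from any feasible point.*

*Proof.* If $k\le1/(160\sqrt\varepsilon)$, Lemma 5.1 gives $\Psi\ge\bar\rho-1/8\ge\rho_{min}+1/8$ at the $k$-th iterate. By (9), $e_k\ge w/8-3w^2/4>w/16=\varepsilon$. The second statement follows from Lemma 5.2. □

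## 6. Conclusions and future work

We have determined the worst-case complexity of the algorithm of Gomes and Senne on convex compliance problems. It is independent of the mesh, but proportional to $\rho_{min}^{-2}\varepsilon^{-1}$. As long as the steps are vertex solutions of (4), no change in the acceptance test or in the radius update makes this bound polylogarithmic in either parameter. In particular, the advantage of SLP over separable approximations seen in the experiments of [6] does not extend to the worst case.

Our bounds for arbitrary radii do not match the upper bound of Theorem 3.5. For fixed $\rho_{min}$, the best attainable exponent of $1/\varepsilon$ lies between $1/2$ and $1$. For fixed $\varepsilon$, we do not know whether the factor $\ln\ln Q$ in Theorem 4.5 can be removed.

The lower bounds do not cover line searches, or move limits that vary from one element to another. It would be interesting to know whether limits proportional to the current densities give an SLP method whose complexity on (1) is polynomial in $n$, $1/\varepsilon$ and $\log(1/\rho_{min})$.
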